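# One Step Too Many: A Horizon Threshold for Lifting Agents and Bounded-Capacity Sites in DecPOMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counting policies makes decentralised partially observable Markov decision processes (DecPOMDPs) tractable in the number of indistinguishable agents when all other parameters are fixed. The natural next goal is to lift the environment as well. We consider $N$ indistinguishable agents with finite local states that choose among $M$ indistinguishable sites of bounded capacity, with rewards that add up over sites. For this class, we determine the horizon at which lifting fails. Up to horizon two, every fixed model can be solved exactly in time polynomial in $N$ and $M$, and its large-population value per site is computable. At horizon three, there is a fixed model for which planning is NEXP-complete when the domain sizes are given in binary. Building on the refutation of the Aldous–Lyons conjecture, we also construct a fixed model of horizon three whose large-population value is not a computable number. Both negative results hold for every local sensor function.

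## 1 Introduction

Large teams usually act in large environments: many robots serve many stations, and many fire fighters protect many houses. Decentralised partially observable Markov decision processes (DecPOMDPs) are the standard model for cooperative planning in such settings, but solving them is NEXP-complete already for two agents [3].

Lifting [16] exploits indistinguishability to obtain algorithms that, for a fixed model, run in time polynomial in the domain sizes. Braun et al. [6] bring this idea to the agents of a DecPOMDP. Karabulut and Braun [12] achieve tractability in the number of agents by counting how many agents follow each policy. They name the lifting of large state spaces, together with approximation, as future work. There are reasons for optimism. Marwitz et al. [14] lift the objects of a fully observable, centrally controlled process with concurrent actions. Mean-field theory describes large teams by a limit problem under suitable regularity conditions [17].

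A different line of work establishes limits. Lifted inference is intractable for sufficiently expressive logics under standard complexity assumptions [1,10]. Tiling problems can be NEXP-complete when the grid size is the only input [8], and local statistics of sparse graphs can encode computations [7]. Following MIP\* = RE [11], Bowen et al. [4,5] refute the Aldous–Lyons conjecture by showing that optimal local statistics of finite permutation actions cannot be approximated. This has since been applied to graph regularity [13] and channel capacity [18].

This paper asks whether agents and objects can be lifted *together*. We use a simple setting in which each agent visits one object, called a site, per step. Our contributions are (i) an exact polynomial algorithm and a method for computing the large-population value up to horizon two, (ii) a proof that three steps suffice to express every local optimisation problem over finite permutation actions, whatever the agents observe locally, and (iii) fixed models of horizon three for which exact planning is NEXP-complete and for which the large-population value is not computable, respectively. Throughout, agents and sites have finite local states, sites have bounded capacity, and rewards are additive over sites. Only the uncomputability results depend on [4,5]. The hard models are finite but large, so they limit general methods and say nothing about particular benchmarks.

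We begin with preliminaries and the model. We then treat horizons two and three, followed by a conclusion. The appendix contains all proofs.

## 2 Preliminaries

This section recalls DecPOMDPs and introduces the combinatorial problems used for the negative results.

### 2.1 Decentralised POMDPs

In a DecPOMDP with horizon $\tau$, agents act simultaneously at steps $0,\dots,\tau-1$. After each step, the team receives a reward, the state changes at random, and each agent receives a private observation. A local policy maps an agent's observation histories to actions. A joint policy assigns a local policy to each agent, and the maximum expected utility (MEU) is the largest expected total reward of a joint policy. As in [12], indistinguishable agents may follow different policies. Randomisation does not increase the MEU.

### 2.2 Local Rules

Let $S$ be a finite non-empty set of generators and $C$ a finite set of colours. A *structure* is a finite non-empty set of points with one permutation for each $s\in S$ and one colour for each point. Every word $w$ in the generators and their inverses maps a point $x$ to a point $wx$. Distances between points are measured by word length.

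**Definition 1.** Let $B$ be the set of reduced words of length at most some $r\ge1$, with empty word $1$. The *view* of $x$ consists of the colouring of $B$ that gives $w$ the colour of $wx$, and the partition of $B$ that groups $w,w'$ when $wx=w'x$. A *local rule* $\varphi$ assigns a rational payoff to every pair of a colouring and a partition of $B$. We write $\mathrm{opt}_\varphi(M)$ for the maximum of $\sum_x\varphi(\text{view of }x)$ over all structures with $M$ points.

A *test* consists of generators, a finite set $W$ of words, and a predicate on subsets of $W$. A point $x$ of an uncoloured structure *passes* if the predicate holds for $\{w\in W: wx=x\}$.

**Theorem 1 ([4, Thms. 7.3 and 7.4], [5, Thm. 2.31]).** *From a Turing machine, one can compute a test and a rational $\delta>0$ with the following property. If the machine halts on empty input, all points of some structure pass. Otherwise, at least a $\delta$ fraction of the points of every structure fail.*

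The tests in [4] are distributions over finitely many predicates. Taking the conjunction over the support gives the form above.

## 3 A Case for Lifting Sites

Consider fire fighters who each pick a house, work there, and observe whether it still burns. This is the FireFighting benchmark [15] without the spread of fire between neighbours. Renaming the agents or the houses does not change the problem. We formalise this type of model and then look at the cases that ordinary counting covers.

### 3.1 Assumptions & Definitions

**Definition 2.** A *template* $\mathcal T$ consists of

- finite sets $Q$ of site states, $L$ of agent states, $A$ of local actions, and $O$ of observations, with initial distributions on $Q$ and $L$,
- a capacity $c\ge 1$, where a *load* $h$ is either a histogram over $L\times A$ of total at most $c$ or the symbol *crowded*,
- a site transition function $T_Q(q'\mid q,h)$ and a reward function $R(q,h)$,
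- an agent transition function $T_L(\ell'\mid \ell,a,q')$ and a sensor function $\Omega(o\mid\ell',q')$, where $q'\in Q\cup\{\bot\}$, and
- a horizon $\tau$.

All numbers are rational. The template is *blind* if $|O|=1$.

**Definition 3.** The DecPOMDP $\mathcal T[N,M]$ has $N$ agents, $M$ sites, and state space $L^N\times Q^M$, with independent initial states. An action is a pair of a site (or $\bot$, for no site) and a local action. The load of a site is the histogram of the states and local actions of its visitors, or *crowded* if there are more than $c$. The joint reward is the sum of $R(q,h)$ over all sites.

Each site then draws its new state from $T_Q$. Each agent draws its new state and its observation from $T_L$ and $\Omega$. Here $q'$ is the new state of the visited site, or $\bot$ if the agent visited no site or a crowded one. All draws are independent.

We write $MEU(N,M)$ for the MEU of $\mathcal T[N,M]$. For a positive integer $\lambda$, the *large-population value* at $\lambda$ agents per site is

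$$v(\lambda)=\lim_{M\to\infty}\frac{MEU(\lambda M,M)}{M}=\sup_{M}\frac{MEU(\lambda M,M)}{M}.\tag{1}$$

Teams that use disjoint sites do not interact. Hence $MEU$ is superadditive, and Eq. (1) follows from Fekete's lemma.

### 3.2 What Ordinary Counting Achieves

The following adapts the ideas of [12] and [14], respectively.

**Proposition 1.** *Fix a template of any horizon.*

1. *For fixed $M$, $MEU(N,M)$ can be computed in time polynomial in $N$.*
2. *The optimal value for a central controller that observes the state can be computed in time polynomial in $N$ and $M$.*

The proof is in App. A.1. Neither part covers decentralised planning with growing $M$. Policies mention sites by name, so there is no longer a fixed set of representative policies. Forgetting the names loses information, because agents that have visited the same site carry correlated states and observations.

## 4 Two Steps: Counting Clusters

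With two steps, correlation arises only among agents that share their first site. We call such a site together with its visitors a *cluster*. The sites that a cluster can affect are its *ports*. Up to renaming, there are finitely many types of clusters, and the expected reward of a site depends only on the types of the ports located there.

It remains to decide which counts belong to an actual joint policy, given that the ports of one cluster must lie at distinct sites. This turns out to be a bipartite edge colouring problem.

**Theorem 2.** *Consider templates of horizon at most two.*

1. *For each fixed template, $MEU(N,M)$ and an optimal joint policy can be computed in time polynomial in $N$ and $M$.*
2. *Given a template, $\lambda$, and a rational $\varepsilon>0$, one can compute $v(\lambda)$ within $\varepsilon$, as well as an $M$ with $MEU(\lambda M,M)/M\ge v(\lambda)-\varepsilon$.*

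The degree of the polynomial depends on the template. The proof is in App. A.2.

## 5 Three Steps: Losing Count

A third step lets a site compare the earlier routes of its visitors. We first show how expressive this makes templates. We then show that both parts of Theorem 2 fail.

### 5.1 From Local Rules to Templates

**Theorem 3.** *From a local rule $\varphi$, one can compute an integer $g$ and a template of horizon three such that, for every choice of $O$ and $\Omega$ and every $M$,*

$$MEU(gM,M)=\mathrm{opt}_\varphi(M).$$

The sites serve as the points of a structure. For each point $x$ and each edge from $wx$ to $swx$ in its view, one agent visits $wx$, then $swx$, and finally $x$. At the first two sites, it picks up random tags. From the tags of its visitors, $x$ forms an unbiased estimate of its payoff.

The difficulty is that agents may see the tags and change their routes accordingly. App. A.3 shows that every such deviation costs at least as much in expected penalties as it can gain.

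The theorem includes blind agents. It also includes the sensor that reveals $(\ell',q')$, for which the actions and observations of the team jointly determine the state of our templates. In that case, pooling the agents' information would make planning polynomial by Proposition 1, so the hardness below is caused by decentralisation.

### 5.2 Exact Planning

**Theorem 4.** *There are a fixed template of horizon three and a fixed integer $g$ such that, for every sensor function, deciding $MEU(gM,M)\ge-1$ for $M$ given in binary is NEXP-complete. In particular, this template cannot be solved in time polynomial in $N$ and $M$ unless EXP = NEXP.*

The proof in App. A.5 applies Theorem 3 to a tiling problem. The idea of supplying the input through the grid size comes from Gottesman and Irani [8].

### 5.3 The Large-Population Value

Hardness of exact planning leaves room for approximation. One might solve a moderately sized instance and replicate the solution, or solve a limit problem. For the next template, neither approach has a computable guarantee.

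**Theorem 5.** *There are a fixed template of horizon three, a fixed integer $g$, and a computable sequence of positive integers with $p_{e+1}\ge p_e+2$ such that, for every sensor function,*

$$v(g)=\sum_{e\,:\ \text{Turing machine } e\text{ halts on empty input}}2^{-p_e}.\tag{2}$$

Theorem 1 provides a different test for each machine, whereas lifting concerns one fixed model. App. A.6 therefore runs all tests at once, within a hierarchy of growing squares. Such hierarchies are a classical tool for tilings [2,9]. Here a planner may also break the rules at a fixed price, so the proof has to bound the total gain over all levels by a constant times the number of violations.

**Corollary 1.** *For the template of Theorem 5, $v(g)$ is not a computable number. No computable sequence of upper bounds converges to it. No computable function of $n$ bounds the least $M$ with $MEU(gM,M)/M\ge v(g)-1/n$.*

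*Proof.* The terms after the $e$-th in Eq. (2) sum to at most $2^{-p_e}/3$. Approximations of $v(g)$ would therefore decide halting for $e=1,2,\dots$ in turn. By Eq. (1), solving finite instances gives computable lower bounds that converge to $v(g)$. Convergent upper bounds, or a computable bound on $M$, would thus make $v(g)$ computable. ∎

If the template is part of the input, neither high precision nor large penalties are needed.

**Theorem 6.** *Fix a rational $0<\varepsilon<1/2$. Given an integer $\lambda$ and a blind template of horizon three with rewards in $\{0,1\}$, paid only at the last step, it is undecidable to distinguish $v(\lambda)\ge1-\varepsilon$ from $v(\lambda)\le\varepsilon$.*

The proof is in App. A.7.

## 6 Conclusion

For agents with local states that visit sites of bounded capacity under additive rewards, agents and sites can always be lifted together up to horizon two. At horizon three, a joint policy can encode an arbitrary permutation structure. Exact planning then becomes intractable in the domain sizes unless EXP = NEXP, and the large-population value can be uncomputable. These negative results carry over to every relational formalism that can express our templates.

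Lifting state spaces in DecPOMDPs therefore needs assumptions beyond indistinguishability, such as restrictions on how agents move between sites. It remains open where the threshold lies for agents without local states, and whether Theorem 2 extends to sites of unbounded capacity.

## A Full Proofs

### A.1 Proof of Proposition 1

*Part 1.* There are constantly many local policies, and hence polynomially many policy histograms. To evaluate one, track the site states and the histogram of the triples (policy, observation history, agent state). These data determine all loads and take polynomially many values. Given the new site states, the agents evolve independently, so the transition probabilities are convolutions in fixed dimension.

*Part 2.* By symmetry, the value function depends only on the histograms of site states and agent states. A joint action is described by the number of sites with each state and load, and by the histogram over $L\times A$ of the agents that visit no site or a crowded one. There must be at least $c+1$ of the latter agents per crowded site. This gives polynomially many actions. Transition probabilities are again convolutions in fixed dimension, and backward induction applies. ∎

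### A.2 Proof of Theorem 2

We treat $\tau=2$. For $\tau=1$, omit everything that concerns step 1.

**Types.** Actions at step 0 are deterministic. If a site then has more than $c+1$ visitors, the surplus visitors can choose $\bot$ without any effect, so we assume that this does not occur. A *cluster* is either a site with its step-0 visitors, or a single agent that chooses $\bot$ at step 0. States and observations after step 0 are independent across clusters.

The *ports* of a cluster are the distinct sites named in its agents' step-1 actions, together with its own site, if it has one. The latter is its *home* port. There are at most $1+(c+1)|O|$ ports. Number them, mark the home port, and replace site names in the cluster's policies by port numbers. The result is the *type* $\gamma$ of the cluster, and $|\gamma|$ denotes its number of agents. The set of possible types is finite and depends only on the template.

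A *site type* is a histogram $\beta$ over pairs $(\gamma,j)$ of a cluster type and a port number that contains exactly one home port. The ports at a site belong to different clusters. They therefore contribute independently to its step-1 load, with laws determined by their pairs $(\gamma,j)$. The home cluster also supplies the state of the site and its step-0 reward. Hence the expected total reward of the site is a function $r(\beta)$. It can be computed in polynomial time by adding one port at a time and tracking the joint law of state and load.

**Lemma 1.** *Cluster counts $x_\gamma$ and site types $\beta_1,\dots,\beta_M$ arise from a joint policy if and only if, for all $\gamma$, $j$, and $m$,*

$$\sum_{\gamma'}|\gamma'|\,x_{\gamma'}=N,\qquad \sum_{m'}\beta_{m'}(\gamma,j)=x_\gamma,\qquad \sum_{j'}\beta_m(\gamma,j')\le x_\gamma.\tag{3}$$

*Proof.* The equations count agents and ports. The inequality holds because a cluster has at most one port at each site.

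Conversely, fix $\gamma$ and join each port number $j$ to each site $m$ by $\beta_m(\gamma,j)$ parallel edges. Port numbers have degree $x_\gamma$, and sites have degree at most $x_\gamma$. By Kőnig's theorem, the edges of a bipartite multigraph of maximum degree at most $x_\gamma$ split into $x_\gamma$ matchings. Each matching covers all port numbers, so it places the ports of one cluster at distinct sites. Every site is the home of exactly one cluster. The clusters thus define a joint policy with the given types. ∎

**Part 1.** Enumerate the polynomially many vectors $(x_\gamma)$ with entries at most $N+M$ that satisfy the first equation in (3). For each, maximise $\sum_m r(\beta_m)$ by the recursion

$$F_m(u)=\max_{\beta\le u}\big(r(\beta)+F_{m-1}(u-\beta)\big).$$

Here $\beta$ ranges over the site types that satisfy the inequality in (3). We set $F_0(0)=0$ and $F_0(u)=-\infty$ for $u\neq0$. The required entry is $F_M(u)$ for $u(\gamma,j)=x_\gamma$. All vectors have fixed dimension and entries at most $N+M$, and all numbers have polynomial length. Lemma 1 turns the best solution into an optimal policy in polynomial time.

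**Part 2.** We may assume that agents choose $\bot$ after observations of probability zero. Since there are finitely many cluster types, one can compute $p>0$ such that every other observation has probability at least $p$.

If $k$ clusters name a site at step 1, its number of visitors stochastically dominates $\mathrm{Bin}(k,p)$. We can therefore compute $k_0$ such that, for $k\ge k_0$, its expected step-1 reward is within $\varepsilon/2$ of the expectation of $R(q,\textit{crowded})$. Redirecting all but $k_0$ of these clusters from this site to $\bot$ loses at most $\varepsilon$ and affects no other site. So restricting site types to at most $k_0+1$ ports loses at most $\varepsilon M$.

Over these finitely many site types, let $v'$ be the value of the linear programme

$$\max\sum_\beta r(\beta)y_\beta\quad\text{s.t.}\quad\sum_\gamma|\gamma|x_\gamma=\lambda,\quad\sum_\beta y_\beta=1,\quad\sum_\beta\beta(\gamma,j)y_\beta=x_\gamma,\quad x,y\ge0.$$

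Dividing the counts of a restricted policy by $M$ gives a feasible solution, so $v(\lambda)\le v'+\varepsilon$.

Conversely, multiply a rational optimum by an integer $M$ that makes all entries multiples of $k_0+1$. If $y_\beta>0$ and $\beta$ contains a port of type $\gamma$, then $x_\gamma>0$ and hence $x_\gamma\ge k_0+1$. Thus (3) holds, and $v'\le MEU(\lambda M,M)/M\le v(\lambda)$. ∎

### A.3 Proof of Theorem 3

**Estimating the payoff.** Let $Z$ be a set of $|B|\ge3$ *tags*. Given a partition $P$ of $B$, let each class draw an independent uniform tag, and let $P'$ be the resulting partition by tags. There is a computable rational function $\psi$ with

$$\mathbb E\,\psi(\kappa,P')=\varphi(\kappa,P)\quad\text{for all colourings }\kappa\text{ and partitions }P.\tag{4}$$

Indeed, $P'$ is a coarsening of $P$ and equals $P$ with positive probability. So (4) is a triangular linear system with non-zero diagonal. Let $\mu\ge1$ bound $|\varphi|$ and $|\psi|$.

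**The template.** A *role* is a pair $(w,s)\in B\times(S\cup\{1\})$ with $sw\in B$. Let $g$ be the number of roles, and set $c=g$. A local action declares a role and a colour, and it matters only at step 0. A site state consists of a step counter and at most one tag. Agents start *blank*, and sites start without a tag.

- *Step 0.* A site *succeeds* if its visitors declare each role exactly once and all declare the same colour. It draws a uniform tag. Each visitor stores its role, the colour, and this *first tag*.
- *Step 1.* A site succeeds if it has $g$ visitors, one holding each role, and visitors whose roles have the same $s$ hold the same first tag. It replaces any old tag by a fresh one, which each visitor stores as its *second tag*.
- *Step 2.* A site succeeds if it has $g$ visitors, one holding each role, visitors with the same $w$ hold the same first tag, and visitors with the same product $sw$ hold the same second tag. It earns $\psi(\kappa,P')$, where $\kappa$ and $P'$ are given by the colours and first tags of the roles $(w,1)$.

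Success at steps 0 and 1 earns $0$. A site that does not succeed *fails*: it earns $-\Lambda$ and has no tag afterwards. An agent that does not visit a succeeding site becomes blank. With $\nu=(|L|(|Q|+1))^2$, we set $\Lambda=2\mu g\nu|Z|^2$.

**Lower bound.** Take a structure on the set of sites, and use one agent for each site $x$ and role $(w,s)$. This agent visits $wx$, where it declares its role and the colour of $wx$. It then visits $swx$ and finally $x$.

Words act as permutations, so every site receives each role once at each step. At step 1, the visitors of a site $y$ with a given $s$ all come from $s^{-1}y$. The checks at step 2 hold by construction. By (4), the expected reward at $x$ is the payoff of its view. This policy ignores observations, so $MEU(gM,M)\ge\mathrm{opt}_\varphi(M)$ for every sensor.

**Upper bound.** An agent that observes $(\ell',q')$ can simulate any sensor by private randomisation. It therefore suffices to bound deterministic policies under this sensor. We use the following fact, which follows by conditioning on all other summands.

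> (∗) If one summand in a sum of independent indicators has mean in $[\rho,1-\rho]$, then the sum differs from $1$ with probability at least $\rho$.

*Step 1.* Success at step 0 is deterministic. The step-1 action of a blank agent is therefore fixed, and that of a role holder is a function of its first tag. Holders of the same role come from different sites, so they act independently.

Suppose some agent visits $y$ at step 1 with probability strictly between $0$ and $1$. Then this agent holds a role, and the probability is a multiple of $1/|Z|$. By (∗), $y$ fails with probability at least $1/|Z|$.

Suppose instead that the visitors of $y$ are fixed. If they are not exactly one holder of each role, $y$ always fails. If two visitors with the same $s$ come from different sites, $y$ fails with probability at least $1/2$. In the remaining case, call $y$ *safe*. A safe site always succeeds, and its visitors with a given $s$ come from a single site $u_s(y)$. Let $F_1$ be the number of sites that are not safe.

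Each map $u_s$ is injective, because a site issues the role $(1,s)$ only once. Extend each $u_s$ to a permutation of all sites, and let $s\in S$ act as $u_1u_s^{-1}$. Give each site the colour declared there at step 0, or any colour if it failed. This defines a structure with $M$ points.

*Step 2.* Call the $g(M-F_1)$ visitors of safe sites *regular*. The other $gF_1$ agents each have at most $\nu$ observation histories. So at most $g\nu F_1$ sites can be visited by them at step 2. Call these sites *exposed*.

The history of a regular agent is a function of its two tags. Regular holders of the same role have different sites at step 0 and different sites at step 1, so their histories are independent. The argument for step 1 therefore applies to every unexposed site $x$. Either $x$ fails with probability at least $|Z|^{-2}$, or it has fixed visitors, one for each role, and all tags that must agree were drawn at the same site. Call $x$ *good* in the second case. Let $F_2$ be the number of unexposed sites that are not good.

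For a good site $x$, let $b(w)$ be the step-0 site of its visitor with role $(w,1)$. The visitor with role $(w,s)$ also starts at $b(w)$. At step 1, it meets the visitor with role $(sw,1)$ at some safe site $y$. Thus $u_s(y)=b(w)$ and $u_1(y)=b(sw)$, which means $s\,b(w)=b(sw)$ whenever $w,sw\in B$. Induction on word length gives $b(w)=w\,b(1)$ for all $w\in B$.

By (4), the expected step-2 reward of $x$ is the payoff of the view of $b(1)$. Different good sites have different points $b(1)$, because each site issues the role $(1,1)$ at most once.

At most $g\nu F_1+F_2$ sites are not good. Each of them earns at most $\mu$ apart from penalties. Equally many points of the structure are not of the form $b(1)$, and each has payoff at least $-\mu$. The value of the policy is therefore at most

$$\mathrm{opt}_\varphi(M)+2\mu(g\nu F_1+F_2)-\Lambda\,\frac{F_1+F_2}{|Z|^2}\le\mathrm{opt}_\varphi(M).\qquad∎$$

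### A.4 Blocks

The rules for Theorems 4 and 5 are given by finitely many conditions of bounded radius. A *defect* is a point at which some condition fails, and $\Delta$ denotes the number of defects. Both rules share the following part.

There are generators $E$ (east) and $U$ (up). A colour includes four flags *left*, *right*, *bottom*, and *top*, and a sign in $\{-,0,+\}$. A *root* is a point that is both left and bottom. We only allow colours in which roots have sign $0$, other bottom points have sign $+$, and other left points have sign $-$. The conditions at a point $y$ are:

- **(G1)** $EUy=UEy$. In the square $y,Ey,Uy,EUy$, vertical neighbours agree on *left* and horizontal neighbours agree on *bottom*. The point $y$ is right exactly if $Ey$ is left, and top exactly if $Uy$ is bottom.
- **(G2)** $EUy$ has the sign of $y$ if $EUy$ is neither left nor bottom, and the negated sign otherwise.

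For a root $x$, write $x_{i,j}=U^iE^jx$. We say that $x$ *spans a block of size $k$* if

- none of the *cells* $x_{i,j}$ with $0\le i,j<k$ is a defect, and
- for $0\le i,j\le k$, the point $x_{i,j}$ is left exactly if $j\in\{0,k\}$ and bottom exactly if $i\in\{0,k\}$.

In a block, $Ex_{i,j}=x_{i,j+1}$, the right and top flags mark the last column and row, and the cells $x_{j,j}$ have sign $0$. Conversely, the $k\times k$ torus with these flags satisfies (G1) and (G2) if cell $(i,j)$ gets the sign of $j-i$.

**Lemma 2.** *The cells of all blocks are pairwise distinct. At most $\Delta$ roots do not span a block.*

*Proof.* Define the *parent* of $y$ as $U^{-1}y$ if $y$ is not bottom, and as $E^{-1}y$ if $y$ is bottom but not left. The *territory* of a root is the set of points whose chain of parents ends there. Territories are disjoint. The chain of a cell $x_{i,j}$ goes $i$ steps down and $j$ steps left to $x$, which proves the first claim.

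For the second claim, it suffices to show that a root $x$ with no defect in its territory spans a block. Let $k$ and $h$ be the least positive integers such that $E^kx$ is left and $U^hx$ is bottom. They exist because $E$ and $U$ permute a finite set.

Go through the pairs with $i<h$ and $j<k$ in lexicographic order. Inductively, $x_{i,j}$ has the left flag of $x_{0,j}$ and the bottom flag of $x_{i,0}$. Unless it is $x$, its parent is thus an earlier point, so it lies in the territory and satisfies (G1). Commutation in the previous row gives $Ex_{i,j}=x_{i,j+1}$. Then (G1) extends the statement about flags to the other corners of its square.

Finally, let $m=\min(h,k)$. By (G2), $x_{m,m}$ has sign $0$. It is left or bottom, so it must be a root. Hence $h=k$. ∎

We also use the standard tableau encoding of a Turing machine with a one-way infinite tape. Finitely many further colours and conditions ensure that row $t$ of a block of size $k$ shows the first $k$ tape cells at time $t$ of a run. Every cell of the row carries the current state and the chosen transition. The head starts at position $0$, so it stays within the block. These conditions use the flags to compare only neighbouring cells of the same block, and every run gives a valid labelling.

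### A.5 Proof of Theorem 4

Fix a NEXP-complete language. Choose a nondeterministic machine that reads a self-delimiting code of a word $z$ from the start of its tape and treats the rest as blank. For some polynomial $p$, it has an accepting run of at most $2^{p(|z|)}$ steps if $z$ is in the language, and no accepting run otherwise. Its accepting state is absorbing.

We add three layers to (G1) and (G2).

1. Each point carries a Wang tile from a fixed set that tiles the plane but admits no periodic tiling [2]. The tile of $y$ must match that of $Ey$ unless $y$ is right, and that of $Uy$ unless $y$ is top.
2. A binary counter, with carries passed along rows, writes the number $t$ in row $t$, least significant bit first. Each column also carries a copy of its topmost counter bit.
3. The tableau of the machine uses these copies as its initial tape. The state in a top row must be accepting.

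A block of size $k$ thus exists exactly if the machine can accept the binary expansion of $k-1$ within $k-1$ steps. In that case, the $k\times k$ torus has a labelling without defects. The payoff is $-2$ at defects, $-1$ at other roots, and $0$ elsewhere.

We claim that a structure without defects consists of blocks. In such a structure, $E$ and $U$ commute, so $(i,j)\mapsto U^iE^jy$ defines a doubly periodic pattern for every point $y$. Left points fill whole columns, and bottom points fill whole rows. If neither kind occurs, the first layer is a periodic tiling, which is impossible. If only one kind occurs, all points of that kind have the same non-zero sign. But (G2) gives opposite signs to consecutive such points on a diagonal. So both kinds occur. The chain of parents of $y$ therefore ends at a root, and $y$ is a cell of its block.

It follows that the total payoff is at least $-1$ exactly if the structure is a single block without defects.

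Given $z$, choose $k$ such that $k-1$ has the code of $z$ as its low-order bits and one further $1$ at a position beyond both this code and $p(|z|)$. Then $M=k^2$ can be computed in polynomial time, and $\mathrm{opt}_\varphi(M)\ge-1$ exactly if $z$ is in the language. Theorem 3 gives NEXP-hardness. It also gives membership in NEXP, since one can guess a structure with $M$ points and add up its payoffs. ∎

### A.6 Proof of Theorem 5

By Theorem 3, it suffices to construct a local rule for which $\sup_M\mathrm{opt}_\varphi(M)/M$ equals the right-hand side of Eq. (2). We denote this number by $\alpha$, and we number the Turing machines by $e=1,2,\dots$

**Gates.** A *gate* is a condition on three generators $\sigma_1,\sigma_2,\sigma_3$, not necessarily distinct. A *product gate* holds at $x$ if $\sigma_1\sigma_2x=\sigma_3x$. A *NAND gate* holds at $x$ if $\sigma_3$ fixes $x$ exactly when $\sigma_1$ and $\sigma_2$ do not both fix $x$.

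**Lemma 3.** *From $e$, one can compute a finite set $\Gamma_e$ of gates and a rational $\delta_e>0$ with the following property. If machine $e$ halts, some structure satisfies all gates at all points. Otherwise, at least a $\delta_e$ fraction of the points of every structure violate some gate.*

*Proof.* Take the test of Theorem 1, with generators $S$ and words of length at most $l$. Add a generator $\iota$ with the gate $\iota\iota=\iota$, which says that $\iota$ fixes the point. For each $s\in S$, add a generator $\bar s$ with the gate $s\bar s=\iota$. For each suffix $aw$ of a test word, where $a$ is a letter, add a generator $[aw]$ with the gate $a[w]=[aw]$. Here $[1]=\iota$, and $\bar s$ stands for $s^{-1}$.

Write the predicate as a NAND circuit whose inputs say which of the generators $[w]$ fix the point. Add a generator and a NAND gate for each node. For the output generator $o$, add the gate $oo=o$.

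Suppose all points of a structure $X$ pass the test. On $X\times\{0,1\}$, let the generators for words act on the first coordinate. Let the generator of a circuit node flip the second coordinate exactly where the node is false. Then all gates hold everywhere.

Conversely, suppose all gates hold within $S$-distance $l$ of a point $x$. Induction on suffixes gives $[w]x=wx$, so $x$ passes the test. A ball of radius $l$ has at most $(2|S|+1)^l$ points, so $\delta_e=\delta/(2|S|+1)^l$ works. ∎

**The master machine.** We use the tableau of a deterministic machine that runs forever on a blank tape, in consecutive *epochs* $e=1,2,\dots$ In epoch $e$, it does the following.

1. It computes $\Gamma_e$ and $\delta_e$. It assigns distinct tape positions $j_\sigma$, never assigned before, to the $m_e$ generators $\sigma$ that occur in $\Gamma_e$. With $J_e$ the largest of these positions, it computes $\theta_e=m_e(m_e+1)(J_e+2)^2/\delta_e$.
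2. For each gate on $\sigma_1,\sigma_2,\sigma_3$, it prepares three extra tracks such that track $a$ has a single mark, at position $j_{\sigma_a}$. It then spends one step in a special state that names the kind of the gate. The corresponding row is a *gate row*.
3. It waits at least $e+\log_2\theta_e$ steps and then spends one step in a special state. This *pay row* ends the epoch.

Let $k_e-1$ be the index of the last gate row of epoch $e$, and let $p_e-1$ be the index of its pay row. The sequence $(p_e)$ is computable, and

$$p_{e+1}\ge p_e+2,\qquad J_e<k_e,\qquad 2^{k_e-p_e}\theta_e\le2^{-e}.$$

**The rule.** Add generators $V,H_1,H_2,H_3,K_0,K_1,Y$ and colour bits *on*, *side*, and *paid*. Besides (G1), (G2), and the tableau conditions, we require the following at each point $y$.

- **(C1)** Unless $y$ is right, $y$ and $Ey$ agree on *on*. Unless $y$ is top or in a pay row, $y$ and $Uy$ agree on *on*.
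- **(C2)** $VUy=UVy$, and $Vy$ has the same flags, sign, and *on* bit as $y$.
- **(C3)** Suppose $y$ is on and in a gate row. Then $H_aEy=EH_ay$ for $a=1,2,3$, and $H_ay=Vy$ if $y$ is marked on track $a$. Moreover, the gate of the named kind holds at $y$ for $H_1,H_2,H_3$.
- **(C4)** Suppose $y$ is left and not top, and let $b\in\{0,1\}$. Then $K_by$ is left, has side $b$, and has the bottom flag and *on* bit of $y$. It is top exactly if $Uy$ is top. If $Uy$ is not top, then $K_bUy=UK_by$.
- **(C5)** If $y$ is a top root, then none of $Yy,\dots,Y^{11}y$ is a top root.
- **(C6)** If $y$ is left and not top, $y$ and $Uy$ agree on *paid*. If $y$ is left and top, it is paid exactly if it is on and in a pay row.

The payoff is

$$\varphi=6\cdot\mathbf 1[\text{paid root}]-18\cdot\mathbf 1[\text{defect}].$$

The intention is that whole blocks act as the points of a structure for $\Gamma_e$. By (C1), each epoch is on or off throughout a block. Column $j_\sigma$ links the block to its image under $\sigma$ through $V$, and the gate rows check these links. By (C4), each block of size at least two needs two blocks of the next smaller size. Condition (C5) limits the supply of blocks of size $1$.

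**Lower bound.** Fix $h\ge1$. For each halting $e$ with $p_e\le h$, take a structure that satisfies $\Gamma_e$. Let $m$ be a common multiple of their sizes. For $k=1,\dots,h$, take $m2^{h-k}$ tori of size $k$, labelled by the run of the master machine with exactly these epochs on.

Set $M=6m2^h$. Since $\sum_{k\ge1}k^22^{-k}=6$, the tori use fewer than $M$ points, and the unused fraction tends to $0$ as $h\to\infty$. Fill it with points that are not roots.

For each $k$ and each chosen $e$, identify the set of tori of size $k$ with disjoint copies of the structure for $\Gamma_e$. Define the remaining generators as follows.

- $V$ maps each cell in column $j_\sigma$ of torus $x$ to the same cell of torus $\sigma x$, and fixes all other points. This is well defined because no position is assigned twice.
- On a gate row that is on, $H_a$ maps each cell of torus $x$ to the same cell of torus $\sigma_ax$. It fixes all other points.
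- Each torus of size $k+1$ receives two tori of size $k$ of its own, with sides $0$ and $1$. For $t<k$, $K_b$ maps its cell $(t,0)$ to the same cell of the torus with side $b$. We extend $K_b$ to a permutation arbitrarily.
- $Y$ is a cycle of length $M$ in which every twelfth point is one of the $M/12$ tori of size $1$.

Set the *paid* bits according to (C6). Only filler points can be defects. Each chosen $e$ contributes $m2^{h-p_e}$ paid roots, and hence payoff $2^{-p_e}M$. So the average payoff tends to $\alpha$ as $h\to\infty$.

**Upper bound.** Take any structure with $M$ points and $\Delta$ defects. Let $n_k$ be the number of blocks of size $k$, and let $a_k$ be the number of those whose top row is on.

**Lemma 4.** *If machine $e$ does not halt, then $a_{k_e}\le\theta_e\Delta$.*

*Proof.* Put $k=k_e$, and let $X$ be the set of roots of the blocks counted by $a_k$. We may assume that $X$ is non-empty. We first show that $V$ links almost all of these blocks to each other.

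Fix a generator $\sigma$ of $\Gamma_e$ and put $j=j_\sigma$. For $x\in X$, let $y=Vx_{0,j}$. By (C2), for $t<k$ we have $U^ty=Vx_{t,j}$, and this point has the flags, sign, and *on* bit of $x_{t,j}$. In particular, $U^jy$ has sign $0$.

Suppose that none of the points $y_{t,i}=U^tE^{-i}y$ with $0\le t,i\le j$ is a defect. By (G1), they form a grid in which $y_{t,i}$ has the bottom flag of $y_{t,0}$ and the left flag of $y_{0,i}$. By (G2), all points $y_{t,j-t}$ have sign $0$, because $y_{j,0}$ does. For $t=0$, this point is bottom, so $x'=E^{-j}y$ is a root. For $t>0$, it is not bottom, and therefore not left. Thus none of $Ex',\dots,E^jx'$ is left.

Suppose also that $x'$ spans a block. Then $y$ is its cell $x'_{0,j}$. The top flags and *on* bits in this column show that $x'\in X$. Under these two suppositions, define $f_\sigma(x)=x'$. Then

$$Vx_{t,j}=f_\sigma(x)_{t,j}\qquad(0\le t<k).\tag{5}$$

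The maps $x\mapsto y_{t,i}$ and $x\mapsto x'$ are restrictions of permutations. So $f_\sigma$ is injective, and by Lemma 2 it is undefined at no more than $((j+1)^2+1)\Delta$ points of $X$. Call $x\in X$ *leaky* if some $f_\sigma$ is undefined at $x$. At most $m_e(J_e+2)^2\Delta$ points are leaky. Extend every $f_\sigma$ to a permutation of $X$.

Let $t$ be the row of a gate of $\Gamma_e$ on $\sigma_1,\sigma_2,\sigma_3$. By (C1), this row is on in all blocks of $X$. If $x$ is not leaky, then (C3) and Eq. (5), with $j=j_{\sigma_a}$, give

$$E^jH_ax_{t,0}=H_ax_{t,j}=Vx_{t,j}=E^jf_{\sigma_a}(x)_{t,0}.$$

Hence $H_ax_{t,0}=f_{\sigma_a}(x)_{t,0}$. The map $x\mapsto x_{t,0}$ is injective. So if neither $x$ nor any $f_\sigma(x)$ is leaky, the gate for $H_1,H_2,H_3$ at $x_{t,0}$ implies the same gate for $f_{\sigma_1},f_{\sigma_2},f_{\sigma_3}$ at $x$.

Therefore at most $(m_e+1)m_e(J_e+2)^2\Delta$ points of $X$ violate a gate. By Lemma 3, at least $\delta_e|X|$ points do. ∎

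It remains to count the paid roots. By (C5), the points $Y^ix$ with $0\le i\le11$, where $x$ spans a block of size $1$, are pairwise distinct. So $n_1\le M/12$.

Let $x$ span a block of size $k+1\ge 2$. By (C4), $K_bx$ is a root. If it spans a block, that block has size $k$ and the same *on* bits in rows $0,\dots,k-1$. The map $(x,b)\mapsto K_bx$ is injective, because the side determines $b$ and $K_b$ is a permutation.

Let $d_k$ be the number of pairs $(x,b)$, with $x$ spanning a block of size $k+1$, for which $K_bx$ does not span a block. By Lemma 2, $\sum_kd_k\le\Delta$. Using (C1) for the second inequality, we obtain

$$2n_{k+1}\le n_k+d_k\quad(k\ge1),\qquad 2a_{k+1}\le a_k+d_k\quad(k_e\le k<p_e).$$

Put $\eta_e=\sum_{k<p_e}2^{k-p_e}d_k$. The $p_e$ are distinct, so $\sum_e\eta_e\le\sum_kd_k\le\Delta$. Iterating the first inequality gives, for every $e$,

$$a_{p_e}\le n_{p_e}\le 2^{-p_e}M/6+\eta_e.$$

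If machine $e$ does not halt, the second inequality and Lemma 4 give

$$a_{p_e}\le2^{k_e-p_e}\theta_e\Delta+\eta_e\le2^{-e}\Delta+\eta_e.$$

By (C6), a paid root that spans a block is counted by some $a_{p_e}$. At most $\Delta$ roots do not span a block. So there are at most $\alpha M/6+3\Delta$ paid roots, and the total payoff is at most $\alpha M+18\Delta-18\Delta=\alpha M$. ∎

### A.7 Proof of Theorem 6

**Amplifying the gap.** A constant-gap form of Theorem 1 also appears in [18]. We give the short argument that we need. Take the test of a given machine, with words of length at most $l\ge1$, and an integer $m>2/(\varepsilon\delta)$. Let $\varphi$ be $1$ at $x$ if all points within distance $ml$ of $x$ pass, and $0$ otherwise. If the machine halts, then $\mathrm{opt}_\varphi(M)=M$ for some $M$.

If it does not halt, we claim that $\mathrm{opt}_\varphi(M)\le\varepsilon M/2$ for all $M$. In a given structure, let $X_j$ be the set of points at distance more than $jl$ from every failing point. Suppose that $|X_m|>\varepsilon M/2$. Choose $0\le j<m$ with $|X_j\setminus X_{j+1}|\le M/m$. Keep the edges inside $X_j$ and complete them to permutations of $X_j$.

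At points of $X_{j+1}$, words of length at most $l$ act as before, so these points still pass. The fraction of failing points in the new structure is thus at most $2/(\varepsilon m)<\delta$. This contradicts Theorem 1.

**The template.** Use the template of App. A.3 for $\varphi$ with four changes: it is blind, $\Lambda=0$, $\psi=\varphi$, and $|Z|\ge4g^4/\varepsilon$. Its rewards lie in $\{0,1\}$ and are paid at the last step. Put $\lambda=g$.

A blind policy fixes all visits in advance. Consider its *ideal run*, in which tags drawn at different sites are always treated as different. As in App. A.3, the sites that succeed at step 1 define a structure. The sites that succeed at step 2 earn the payoffs of distinct points of this structure. Since $\varphi\ge0$, the ideal reward is at most $\mathrm{opt}_\varphi(M)$. The policy from the lower bound in App. A.3 attains this value.

Now draw a tag in advance for each site and step, and consider a site at step 2. It earns $0$ in both the ideal and the actual run unless it has exactly $g$ visitors, each of which visited a site with exactly $g$ visitors at step 1. In that case, its reward depends on at most $g$ second tags and $g^2$ first tags. If these tags are distinct, it earns the same in both runs. They fail to be distinct with probability at most $2g^4/|Z|\le\varepsilon/2$. Hence

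$$|MEU(gM,M)-\mathrm{opt}_\varphi(M)|\le\varepsilon M/2.$$

So $v(g)\ge1-\varepsilon$ if the machine halts, and $v(g)\le\varepsilon$ otherwise. ∎
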